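\documentclass[a4paper]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{Minimax regression for functional data when the Hessian belongs to a Schatten class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the pointwise estimation of a regression function defined on a Hilbert space. When the Hessian is bounded in operator norm, Berlinet, Elamine and Mas obtain the mean square error $h^{4}+1/(nF(h))$ for a local linear estimate, where $F$ is the small ball probability. We determine how far the term $h^4$ can be lowered when the Hessian is bounded in Schatten $p$-norm. For designs with independent, nearly symmetric and nearly unimodal coordinates and a Gamma-varying $F$ with auxiliary function $\rho$, their estimate, suitably penalized, has $h^{4}(\rho(h)/h)^{2/p}$ in place of $h^4$. Under two further regularity conditions the resulting rate is minimax. For every infinite-dimensional Gaussian design, every point of its Cameron--Martin space and every finite $p\geq1$, we find the minimax risk up to a factor $1+o(1)$. It solves a rate--distortion problem. For Gaussian designs with polynomially decaying eigenvalues, the gain disappears at almost every point.
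\end{abstract}

\textbf{Keywords:} Functional data; Local linear regression; Minimax risk; Schatten norm; Small ball probability; Stein kernel.

\section{Introduction}

\subsection{The data and the model}

Nonparametric regression on curves converges slowly, because a small ball in a function space contains very few observations. The attainable rate is then decided by the bias, and it is worth knowing exactly which feature of the regression function produces the bias.

Let $H$ be a real separable Hilbert space of infinite dimension. We observe $n$ independent copies $(y_i,X_i)$ of a pair $(y,X)\in\mathbb{R}\times H$ such that
\begin{equation}
y=m(X)+\varepsilon,\qquad \E(\varepsilon|X)=0,\qquad \E(\varepsilon^{2}|X)=\sigma_\varepsilon^{2}>0. \label{model}
\end{equation}
The goal is to estimate $m(x_0)$ at a given point $x_0$. We write
\[
Z=X-x_0,\qquad Z_i=X_i-x_0,\qquad F(h)=\PP(\|Z\|\le h).
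\]

Kernel estimates for this model are presented in Ferraty and Vieu (2006). Local linear estimates were studied by Berlinet, Elamine and Mas (2011), hereafter BEM, by Ba\'{\i}llo and Gran\'e (2009) and by Ferraty and Nagy (2022). BEM assume that the Hessian $m''$ is bounded in operator norm. After tuning, their bound on the mean square error is
\begin{equation}
C\Big(h^{4}+\frac{1}{nF(h)}\Big), \label{bem}
\end{equation}
and they ask whether it is optimal.

Mas (2012) proved that the minimax risk decays more slowly than any power of $n$. He also expressed the bias of the kernel estimate through local second moments of the coordinates of $X$, and observed that bounding these moments by $h^2$ is not sharp. Further results on optimal rates are in Chagny and Roche (2016), Meister (2016) and Chowdhury and Chaudhuri (2020). Jirak, Kneip, Meister and Pahl (2025) reach polynomial rates for supersmooth regression functions. For covariates in $\mathbb{R}^d$, Young (2026) finds the exact pointwise H\"older risk in the regime $d\to\infty$. We know of no earlier determination of the minimax rate or constant for the classes considered below.

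\subsection{The estimate and its bias}

Let $K$ be a kernel, $K_i=K(\|Z_i\|/h)$ and $\gamma_n>0$. The penalized estimate $\widehat m_n(x_0)$ of BEM is the intercept $a$ in the solution of
\begin{equation}
\min_{a\in\mathbb{R},\,\varphi\in H}\ \frac1n\sum_{i=1}^nK_i\big(y_i-a-\langle\varphi,Z_i\rangle\big)^2+\gamma_n\|\varphi\|^2 . \label{prog}
\end{equation}
We set it to zero if all the $K_i$ vanish.

The analysis of BEM rests on the local covariance operator $\Gamma_K=\E[K(\|Z\|/h)\,Z\otimes Z]$. Its trace has order $h^2F(h)$. Its operator norm has the much smaller order $v(h)\asymp h\rho(h)F(h)$, where $\rho$ is the auxiliary function of $F$ (Mas (2008)). Accordingly their general bound contains two squared bias terms, $h^4$ and $v^2(h)/F^2(h)$, and the first one absorbs the second.

If $m$ is quadratic, the second order bias of a kernel average is proportional to $\mathrm{tr}(m''\Gamma_K)/F(h)$. It has order $h^2$ when $m''$ is the identity, but at most $v(h)/F(h)$ when $m''$ is of trace class. For a general $m$ this computation is not available. The Hessian in Taylor's formula is evaluated at a point which depends on $Z_i$, and it may be aligned with $Z_i$ even if it has rank one. We show by an integration by parts that the gain survives nevertheless, and we show where it stops.

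For Brownian motion in $L^2([0,1])$ and $x_0=0$, for example, the minimax risk has order $(\log n)^{-2}$, $(\log n)^{-3}$ or $(\log n)^{-4}$ according as the Hessian is bounded in operator, Hilbert--Schmidt or trace norm. The estimate (\ref{prog}) attains the three rates with the same bandwidth. At almost every Brownian path $x_0$, the three rates are all $(\log n)^{-2}$.

Section 2 sets the framework and Section 3 states the results. The proofs are in the last section. They do not use the theorems of BEM.

\section{Assumptions and framework}

The letters $c,C$ denote positive constants whose values may change. They do not depend on $n$, $h$, $\gamma_n$ or $m$. We write $a\asymp b$ when $c\le a/b\le C$. The kernel satisfies the following condition.\medskip

$\mathbf{A}_1$: \textit{$K$ is measurable, vanishes outside $[0,1]$, and $0<K_-\le K\le K_+<\infty$ on $[0,1]$.}

\subsection{The small ball probability}

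As in BEM, $F$ belongs to de Haan's class Gamma.\medskip

$\mathbf{A}_2$: \textit{$F(h)>0$ for $h>0$, and there is a positive nondecreasing function $\rho$ such that $F(h+x\rho(h))/F(h)\to e^{x}$ as $h\downarrow0$, for all $x\in\mathbb{R}$.}\medskip

This implies $\rho(h)/h\to0$. The ratio $h/\rho(h)$ plays the role of a local dimension.

\subsection{The coordinates of the design}

$\mathbf{A}_3$: \textit{In some orthonormal basis $(e_j)$, the coordinates $\langle Z,e_j\rangle$ are independent and have densities $f_j$.}\medskip

Put $g_j(u)=f_j(u)+f_j(-u)$ and fix $h_0>0$.\medskip

$\mathbf{A}_4$: \textit{There is a sequence $(\alpha_j)$ with $\sum\alpha_j^2<\infty$ such that $|f_j(u)-f_j(-u)|\le\alpha_j\,u\,g_j(u)$ for all $j$ and $0<u\le h_0$.}\medskip

$\mathbf{A}_5$: \textit{There is $B\geq1$ such that $g_j(u')\le B\,g_j(u)$ for all $j$ and $0<u\le u'\le h_0$.}\medskip

Assumptions $\mathbf{A}_3$ and $\mathbf{A}_4$ are those of BEM. Assumption $\mathbf{A}_5$, a weak form of unimodality, is added here. The lower bound involves the approximation number
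\[
d(h)=\min\Big\{d\ge1:\ \PP\Big(\sum_{j>d}\langle Z,e_j\rangle^2\le\frac{h^2}{2}\Big)\ge\frac12\Big\}.
\]

\begin{example}\label{ex}
Let $X$ be centered Gaussian, with covariance $\Gamma$ having eigenelements $(\lambda_j,e_j)$, and let $\Gamma^{-1}x_0\in H$. Then $\mathbf{A}_3$--$\mathbf{A}_5$ hold with $\alpha_j=|\langle x_0,e_j\rangle|/\lambda_j$ and $B=\cosh(h_0\sup_j\alpha_j)$. The shift by $x_0$ multiplies $F$ by a factor that has a positive limit. Assumption $\mathbf{A}_2$ holds with
\[
\rho(h)=Ch^{1+2/(\nu-1)}\ \text{ if }\lambda_j=j^{-\nu},\ \nu>1,\qquad \rho(h)=Ch/|\log h|\ \text{ if }\lambda_j=e^{-j};
\]
see Dunker, Lifshits and Linde (1998) and Mas (2012). In both cases Markov's inequality gives $d(h)\le Ch/\rho(h)$. The same holds for Brownian motion in $L^2([0,1])$, with $\rho(h)=4h^3$.
\end{example}

\subsection{Smoothness of the regression function}

For $1\le p\le\infty$, let $\|T\|_p$ be the Schatten norm of an operator $T$, that is the $\ell_p$ norm of its singular values. Thus $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_\infty$ is the operator norm. Throughout, $q$ is the conjugate exponent: $1/p+1/q=1$. We use H\"older's inequality for these norms, and the fact that the diagonal of $T$ in an orthonormal basis has $\ell_p$ norm at most $\|T\|_p$ (Simon (2005)).

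\begin{definition}
Fix $L,M>0$. The class $\M_p$ consists of the twice continuously Fr\'echet differentiable functions $m$ on $H$ such that
\[
|m(x_0)|\le M,\qquad\|m'(x_0)\|\le M,\qquad\sup_{x\in H}\|m''(x)\|_p\le L .
\]
The minimax risk is
\[
\R_n(p)=\inf_{T_n}\sup_{m\in\M_p}\E\big(T_n-m(x_0)\big)^2,
\]
where the law of $X$ is fixed, $\varepsilon$ is $N(0,\sigma_\varepsilon^2)$ and independent of $X$, and $T_n$ ranges over all estimates.
\end{definition}

The case $p=\infty$ corresponds to the smoothness assumption of BEM. No basis is involved in the definition, and the eigenvectors of $m''(x)$ may vary freely with $x$. Trace class Hessians are familiar in infinite-dimensional analysis (Gross (1967)), and they arise naturally in regression.

\begin{example}
(a) If $m(x)=\sum_k\phi_k(\langle x,w_k\rangle)$, then $\|m''(x)\|_1\le\sum_k\|w_k\|^2\sup|\phi_k''|$. This covers index models and networks with one hidden layer.

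(b) Take for $H$ a Sobolev space $W^{r,2}([0,1])$, $r\ge1$, as BEM suggest for reconstructed curves. The embedding $\iota$ of $H$ in $L^2([0,1])$ is Hilbert--Schmidt. If $m$ has a bounded Hessian on $L^2([0,1])$, its restriction to $H$ has Hessian $\iota^*m''\iota$, whose trace norm is at most $\|\iota\|_2^2\|m''\|_\infty$.
\end{example}

\subsection{A rate--distortion problem}

Our sharpest results concern the following designs.\medskip

$\mathbf{G}$: \textit{$X$ is centered Gaussian, and its covariance $\Gamma$ is injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and eigenvectors $e_j$.}\medskip

Put $|z|_\Gamma^2=\sum_j\langle z,e_j\rangle^2/\lambda_j$. The Cameron--Martin space is $\{z:|z|_\Gamma<\infty\}$. With $\mathrm{KL}$ denoting the Kullback--Leibler divergence, define
\[
I_q(t)=\inf\big\{\mathrm{KL}\big(N(0,S)\,\|\,N(0,\Gamma)\big):\ \|S\|_q\le t\big\}.
\]

\begin{definition}
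For large $n$, $D_n$ is the positive root of
\begin{equation}
I_q(D_n)=\log(nD_n^2). \label{Dn}
\end{equation}
\end{definition}

The infimum can be computed. For $0<u\le\lambda_1$, let $s_j=s_j(u)>0$ be given by
\begin{equation}
\frac{s_j}{\lambda_j}+\Big(\frac{s_j}{u}\Big)^q=1\quad(q<\infty),\qquad s_j=\min(\lambda_j,u)\quad(q=\infty). \label{sj}
\end{equation}
Put $r_j=s_j/\lambda_j$ and
\[
\kappa(u)=\sum_j(1-r_j),\qquad J(u)=\frac12\sum_j(r_j-1-\log r_j),\qquad D(u)=\|(s_j)\|_{\ell_q}.
\]

\begin{proposition}\label{rd}
Assume $\mathbf{G}$ and $1\le p\le\infty$. Then $I_q(D(u))=J(u)$. For large $n$, equation (\ref{Dn}) has a unique root $D_n=D(u_n)$, and $u_n\to0$, $D_n\to0$. If $\lambda_j\asymp j^{-\nu}$ with $\nu>1$, then $D_n\asymp(\log n)^{-(\nu-1/q)}$. If $\lambda_j\sim c_0j^{-\nu}$, then
\begin{equation}
D_n\sim c_0\left(\frac{\mathrm{Beta}\big(\frac1\nu,\,2-\frac1{q\nu}\big)}{2\log n}\right)^{\nu}\left(\frac{2\log n}{\nu-1/q}\right)^{1/q}. \label{explicit}
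\end{equation}
\end{proposition}

For $p=1$, the rule $s_j=\min(\lambda_j,u)$ is the reverse water-filling of Kolmogorov (1956), and $D_n$ is the water level.

\section{Statement of the results}

We begin with the improvement of (\ref{bem}). The noise need not be Gaussian here.

\begin{theorem}\label{upper}
Assume $\mathbf{A}_1$--$\mathbf{A}_5$. There are $h_1>0$ and $C$ with the following property. If $h\le h_1$, $nh^2F(h)\ge1$ and $\gamma_n\ge h^4F(h)$, then for all $1\le p\le\infty$,
\[
\sup_{m\in\M_p}\E\big(\widehat m_n(x_0)-m(x_0)\big)^2\le C\left[h^4\Big(\frac{\rho(h)}{h}\Big)^{2/p}+\frac1{nF(h)}\right].
\]
\end{theorem}

\begin{remark}
For $p=1$ the bias term is $h^2\rho^2(h)$. This is the order of the term $v^2(h)/F^2(h)$ of BEM, which now becomes the leading one. Their penalty $\gamma_n=hF(h)$ is allowed. So is $\gamma_n=\infty$, which gives the Nadaraya--Watson estimate: the gain is due to the local averaging.
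\end{remark}

Let $h^*=h^*_n$ be the bandwidth of BEM, defined by $n(h^*)^4F(h^*)=1$.

\begin{theorem}\label{lower}
Assume $\mathbf{A}_3$ and $F(h)>0$ for $h>0$. For large $n$ and all $1\le p\le\infty$,
\[
\R_n(p)\ge c\,(h^*)^4\,d(h^*)^{-2/p}.
\]
\end{theorem}

\begin{corollary}\label{rate}
Assume $\mathbf{A}_1$--$\mathbf{A}_5$, and that $\rho(2h)\le C\rho(h)$ and $d(h)\le Ch/\rho(h)$ for small $h$. Then for $1\le p\le\infty$,
\[
\R_n(p)\asymp(h^*)^4\Big(\frac{\rho(h^*)}{h^*}\Big)^{2/p}.
\]
The estimate (\ref{prog}) with $h=2h^*$ and $\gamma_n\ge h^4F(h)$ attains this rate for all $p$ simultaneously.
\end{corollary}

\begin{remark}
The Corollary applies to the designs of Example \ref{ex}. For $p=\infty$ it says that the rate of BEM cannot be improved on their own class; this case of the lower bound is the usual bump argument. When $\lambda_j=j^{-\nu}$, passing from $\M_\infty$ to $\M_p$ divides the minimax risk by a factor of order $(\log n)^{2/p}$.
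\end{remark}

The next theorem is our main result. It needs no regularity of the eigenvalues.

\begin{theorem}\label{exact}
Assume $\mathbf{G}$, $|x_0|_\Gamma<\infty$ and $1\le p<\infty$. Then
\begin{equation}
\R_n(p)=(1+o(1))\,\frac{L^2D_n^2}{4}. \label{main}
\end{equation}
The lower bound in (\ref{main}) holds for every $x_0\in H$.
\end{theorem}

The upper bound is attained by a weighted average of the $y_i$. Its weights are a truncated Gaussian kernel with an operator bandwidth, and they depend on $\Gamma$, $x_0$ and $p$. The least favourable regression function is supported by an ellipsoid, possibly degenerate, whose shape depends on $p$.

\begin{remark}
For Brownian motion, $c_0=\pi^{-2}$ and $\nu=2$, and (\ref{explicit}) gives
\[
\R_n(1)^{1/2}\sim\frac{2L}{9\pi^2(\log n)^2}.
\]
Compare this with the average over the ball of radius $h$ centered at $x_0=0$. Its maximal bias over $\M_1$ is equivalent to $Lh\rho(h)/2=2Lh^4$ (Remark \ref{sphere}). Since $F(h)\sim Ch\exp(-1/(8h^2))$ (Li and Shao (2001)), this is at least $(1-o(1))L/(32\log^2n)$ whenever $nF(h)\ge1$. The spherical average thus has the right rate, but its maximal bias exceeds $\R_n(1)^{1/2}$ by a factor of at least $9\pi^2/64\approx1.39$ in the limit.
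\end{remark}

So far $x_0$ has been smoother than $X$. To see what happens elsewhere, we use a distance from the theory of shifted small balls (Kuelbs, Li and Linde (1994)):
\[
\omega(t)=\min\{\|x_0-z\|:\ |z|_\Gamma^2\le t\}.
\]

\begin{theorem}\label{points}
Assume $\mathbf{G}$ with $\lambda_j\asymp j^{-\nu}$, $\nu>1$, and let $1\le p\le\infty$.
\begin{enumerate}
\item[(i)] If $\omega(t)\asymp t^{-\theta}$ as $t\to\infty$, for some $\theta>0$, then
\[
\R_n(p)\asymp(\log n)^{-2\min(\nu-1/q,\;2\theta)}.
\]
\item[(ii)] If $\lambda_j\sim c_0j^{-\nu}$, $p<\infty$ and $\omega(t)=O(t^{-\theta})$ with $2\theta>\nu-1/q$, then (\ref{main}) holds.
\item[(iii)] For almost every $x_0$ under the law of $X$, $\R_n(p)\asymp(\log n)^{-2(\nu-1)}$ for every $p$.
\end{enumerate}
\end{theorem}

The rate in (iii) is the one that (\ref{bem}) gives at smooth points. The corresponding lower bound uses a function whose Hessian has rank at most one, so that no Schatten condition can remove it.

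\section{Conclusion}

Under the conditions of Corollary \ref{rate}, the two bias terms $h^4$ and $v^2/F^2$ of BEM are the endpoints of a scale of minimax rates, indexed by the Schatten norm of the Hessian. One estimate attains the whole scale. For Gaussian designs the risk is known exactly, and some smoothness of $x_0$ is necessary for any gain.

Theorem \ref{exact} does not cover $p=\infty$, because a rank one term in the Hessian of our least favourable function is negligible only for finite $p$. We have also not studied the exact constant for non-Gaussian designs, or its attainment when $\Gamma$ is unknown.

\section{Proofs}

The upper bounds come from integration by parts against a Stein kernel (Stein (1986); see also Ledoux, Nourdin and Peccati (2015)). The lower bounds compare the two regression functions $m_1$ and $-m_1$, in the manner of Donoho and Liu (1991). The first subsection contains the lemmas and the second derives the theorems. In the first subsection, subscripts on elements of $H$ denote coordinates in the basis $(e_j)$, and $\partial_j$ is the derivative along $e_j$.

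\subsection{Preliminary results}

\begin{lemma}\label{two}
If $m_1\in\M_p$, then $\R_n(p)\ge m_1^2(x_0)\big(1-\sigma_\varepsilon^{-1}(n\E m_1^2(X))^{1/2}\big)$.
\end{lemma}

\textbf{Proof:} Let $P_\pm$ be the laws of the sample under $\pm m_1$, and let $\delta=m_1(x_0)$. Since $(T-\delta)^2+(T+\delta)^2\ge2\delta^2$, the average of the two risks is at least $\delta^2\int\min(dP_+,dP_-)$. Now $\mathrm{KL}(P_+\|P_-)=2n\E m_1^2(X)/\sigma_\varepsilon^2$, and Pinsker's inequality concludes.\hfill$\square$

\begin{lemma}\label{ibp}
Let $Y$ be a random element of $H$ with $\E\|Y\|^2<\infty$. Let $\tau=(\tau_j)$ be nonnegative functions such that
\begin{equation}
\E[Y_j\chi(Y)]=\E[\tau_j(Y)\,\partial_j\chi(Y)] \label{stein}
\end{equation}
for all $j$ and all $C^1$ functions $\chi$ with bounded derivative. If $\phi$ is $C^2$ and $\sup\|\phi''\|_p\le L$, then
\[
|\E\phi(Y)-\phi(0)|\le\frac L2\,\E\|\tau(Y)\|_{\ell_q}.
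\]
\end{lemma}

\textbf{Proof:} Taking $\chi(z)=z_j$ gives $\E\sum_j\tau_j(Y)=\E\|Y\|^2$, which justifies the interchanges below. By (\ref{stein}),
\[
\E\phi(Y)-\phi(0)=\int_0^1\sum_j\E[Y_j\,\partial_j\phi(tY)]\,dt=\int_0^1t\,\E\sum_j\tau_j(Y)\,\partial_{jj}\phi(tY)\,dt .
\]
The second derivatives are now all evaluated at the same point. They form the diagonal of $\phi''(tY)$, whose $\ell_p$ norm is at most $L$.\hfill$\square$

\begin{lemma}\label{layer}
Under $\mathbf{A}_2$, $\E\big[(h-\|Z\|)^2\,\big|\,\|Z\|\le h\big]\le C\rho^2(h)$ for small $h$.
\end{lemma}

\textbf{Proof:} For small $u$ we have $F(u-\rho(u))\le F(u)/2$. Since $\rho$ is nondecreasing, $F(u-\rho(h))\le F(u)/2$ for all $u\le h$ when $h$ is small. Iterating, $F(h-i\rho(h))\le2^{-i}F(h)$ for all integers $i\geq0$.\hfill$\square$\medskip

Let $Q$ be the probability with density $K(\|z\|/h)/\E K(\|Z\|/h)$ with respect to the law of $Z$. The next lemma is the key to Theorem \ref{upper}.

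\begin{lemma}\label{bias}
Assume $\mathbf{A}_1$--$\mathbf{A}_5$ and let $h$ be small. If $\phi$ is $C^2$ and $\sup\|\phi''\|_p\le L$, then
\[
\Big|\int\phi\,dQ-\phi(0)\Big|\le C\Big[Lh^2\Big(\frac{\rho(h)}h\Big)^{1/p}+\big(\|\phi'(0)\|+Lh\big)\,h\rho(h)\Big],
\]
where $C$ depends only on $K$ and on the law of $Z$.
\end{lemma}

\textbf{Proof:} Let $W$ have law $Q$ and put $w_j=|W_j|$. The density of $Q$ depends only on the moduli of the coordinates. Hence, given $(w_j)$, the signs of the $W_j$ are independent, with means
\[
b_j=\frac{f_j(w_j)-f_j(-w_j)}{g_j(w_j)},\qquad|b_j|\le\alpha_jw_j .
\]
Let $Y$ have the same moduli as $W$, and independent fair signs. We bound $\E\phi(Y)-\phi(0)$ first, and then $\E\phi(W)-\E\phi(Y)$.

\textit{The symmetric part.} Fix the coordinates of $Y$ other than the $j$th. Let $\ell^2$ be the sum of their squares and $R^2=h^2-\ell^2$. The conditional density of $Y_j$ is proportional to the even function
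\[
k(u)=g_j(|u|)\,K\big(\sqrt{u^2+\ell^2}/h\big),\qquad|u|\le R .
\]
By $\mathbf{A}_1$ and $\mathbf{A}_5$, $k(u')\le B'k(u)$ for $0<u\le u'\le R$, where $B'=BK_+/K_-$. Define
\[
\tau_j(z)=\frac1{k(z_j)}\int_{|z_j|}^Ru\,k(u)\,du,
\]
with the convention $0/0=0$. For a $C^1$ function $\chi$ of one variable, Fubini's theorem gives
\[
\int_{-R}^Ru\chi(u)k(u)\,du=\int_0^Ruk(u)\int_{-u}^u\chi'(t)\,dt\,du=\int_{-R}^R\chi'(t)\int_{|t|}^Ruk(u)\,du\,dt .
\]
So (\ref{stein}) holds. Moreover
\begin{equation}
\tau_j(Y)\le\frac{B'}2(R^2-Y_j^2)=\frac{B'}{2}(h^2-\|Y\|^2)=:U, \label{U}
\end{equation}
and this bound does not depend on $j$. By $\mathbf{A}_1$ and Lemma \ref{layer}, $\E U^2\le Ch^2\rho^2(h)$. Also $\E\sum_j\tau_j(Y)=\E\|Y\|^2\le h^2$. H\"older's inequality gives
\[
\E\|\tau(Y)\|_{\ell_q}\le\E\Big[U^{1/p}\Big(\sum_j\tau_j(Y)\Big)^{1/q}\Big]\le(\E U)^{1/p}h^{2/q}\le Ch^2\Big(\frac{\rho(h)}h\Big)^{1/p}.
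\]
Lemma \ref{ibp} now bounds $|\E\phi(Y)-\phi(0)|$ by the first term of the statement.

Since $Y$ is bounded, we may also take $\chi(z)=z_j^3$ in (\ref{stein}). This gives $\E Y_j^4\le3\E(UY_j^2)$, and by the Cauchy--Schwarz inequality
\begin{equation}
\E w_j^4\le9\,\E U^2\le Ch^2\rho^2(h)\qquad\text{for all }j. \label{four}
\end{equation}

\textit{The asymmetric part.} We work conditionally on $(w_j)$. Fix $d$. For $0\le t\le1$ let $W^t$ have moduli $w_j$ and independent signs, with means $tb_j$ for $j\le d$ and $0$ for $j>d$. The expectation of $\phi(W^t)$ is affine in each of these means. By Taylor's formula, changing the sign of the $j$th coordinate of $W^t$ changes $\phi$ by at most $2w_j|\partial_j\phi(W^t)|+2Lw_j^2$. Therefore
\begin{align*}
\Big|\frac d{dt}\E\phi(W^t)\Big|&\le\E\sum_j\alpha_jw_j^2\big(|\partial_j\phi(W^t)|+Lw_j\big)\\
&\le\big(\|\phi'(0)\|+2Lh\big)\Big(\sum_j\alpha_j^2w_j^4\Big)^{1/2}.
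\end{align*}
Here $W^0$ has the law of $Y$, and the law of $W^1$ tends to that of $W$ as $d\to\infty$, since $\sum_{j>d}w_j^2\to0$. Integrate in $t$, let $d\to\infty$, and take the expectation over $(w_j)$. By (\ref{four}) and $\mathbf{A}_4$ we obtain the second term of the statement.\hfill$\square$

\begin{remark}\label{sphere}
Let $X$ satisfy $\mathbf{G}$ and $\mathbf{A}_2$, let $x_0=0$ and let $K$ be the indicator of $[0,1]$. Then $W$ and $Y$ have the same law, $B'=1$, and $\tau_j(Y)=\lambda_j(1-e^{-U/\lambda_j})$. By $\mathbf{A}_2$ and the proof of Lemma \ref{layer}, $U/(h\rho(h))$ tends in law to a standard exponential variable and is uniformly integrable. For $p=1$, Lemma \ref{ibp} bounds the bias by $L\E U/2\sim Lh\rho(h)/2$. The function $\phi(z)=Lz_1^2/2$ has bias $L\E\tau_1(Y)/2$, which is equivalent to this bound.
\end{remark}

We turn to Gaussian designs. The Cameron--Martin formula and the Gaussian Poincar\'e inequality used below may be found in Bogachev (1998). Let $\mu=N(0,\Gamma)$. With the notation of (\ref{sj}), let $A$ be the diagonal operator with entries $a_j=1/s_j-1/\lambda_j\ge0$.

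\begin{lemma}\label{dual}
Assume $\mathbf{G}$ and let $0<u<\lambda_1$. Then
\begin{equation}
D=u\kappa^{1/q},\qquad\|A\|_p=\kappa/D,\qquad\|A\|_\infty\le1/u. \label{norms}
\end{equation}
For every $x\in H$,
\begin{equation}
\E\exp\big(-\tfrac12\langle A(X-x),X-x\rangle\big)\le e^{-J-\kappa/2}, \label{laplace}
\end{equation}
with equality when $x=0$.
\end{lemma}

\textbf{Proof:} If $q<\infty$, then $1-r_j=(s_j/u)^q\le(\lambda_j/u)^q$. So $\kappa$ and $J$ are finite, $\kappa=(D/u)^q$, and $a_j=s_j^{q-1}/u^q$ with $s_j\le u$. Hence $\|A\|_\infty\le1/u$ and $\|A\|_p=D^{q-1}/u^q=\kappa/D$. If $q=\infty$, then $D=u$ and $a_j=(1-r_j)/u$, and (\ref{norms}) is again clear.

Next, $\E\exp(-a_j(X_j-x_j)^2/2)\le(1+a_j\lambda_j)^{-1/2}=r_j^{1/2}$, with equality if $x_j=0$. The product over $j$ is $e^{-J-\kappa/2}$.\hfill$\square$\medskip

\textbf{Proof of Proposition \ref{rd}:} The diagonal operator with entries $s_j$ has Schatten $q$-norm $D$ and divergence $J$. Conversely, if $\|S\|_q\le D$, the variational formula for the divergence and Lemma \ref{dual} give
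\[
\mathrm{KL}(N(0,S)\|\mu)\ge-\tfrac12\mathrm{tr}(AS)+J+\tfrac\kappa2\ge J .
\]
(For $u=\lambda_1$ the same argument applies if $q<\infty$, and $J=0$ if $q=\infty$.) Thus $I_q(D(u))=J(u)$.

The functions $J$ and $D$ are continuous, and $J(u)\to\infty$, $D(u)\to0$ as $u\to0$. So $J(u)-2\log D(u)=\log n$ has a root $u_n$ for large $n$, and $u_n\to0$. The root of (\ref{Dn}) is unique because $I_q$ is nonincreasing.

Let $\mathcal N(t)=\#\{j:\lambda_j>t\}$. For $0<r<1$, (\ref{sj}) shows that $r_j<r$ if and only if $\lambda_j>u(1-r)^{1/q}/r$. Hence
\[
\kappa=\int_0^1\mathcal N\Big(\frac{u(1-r)^{1/q}}r\Big)dr,\qquad J=\int_0^1\frac{1-r}{2r}\,\mathcal N\Big(\frac{u(1-r)^{1/q}}r\Big)dr .
\]
If $\lambda_j\asymp j^{-\nu}$, then $\mathcal N(t)\le Ct^{-1/\nu}$ for all $t$, with a matching lower bound for small $t$. So $\kappa\asymp J\asymp u^{-1/\nu}$, and $J(u_n)\sim\log n$ because $|\log D|=O(\log J)$. The order of $D_n=u_n\kappa(u_n)^{1/q}$ follows.

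If $\lambda_j\sim c_0j^{-\nu}$, dominated convergence gives
\[
J\sim\frac12\Big(\frac{c_0}u\Big)^{1/\nu}\mathrm{Beta}\Big(\frac1\nu,2-\frac1{q\nu}\Big),\qquad\kappa\sim\Big(\frac{c_0}u\Big)^{1/\nu}\mathrm{Beta}\Big(1+\frac1\nu,1-\frac1{q\nu}\Big).
\]
Therefore $\kappa\sim2J/(\nu-1/q)$, and (\ref{explicit}) follows.\hfill$\square$\medskip

We now construct the law against which $m$ will be averaged. It is a Gaussian law whose density with respect to $\mu$ is truncated near the exponential of the divergence. This device is familiar in importance sampling (Chatterjee and Diaconis (2018)).

\begin{lemma}\label{smooth}
Assume $\mathbf{G}$ and $1\le p\le\infty$. For large $n$ there is a probability $P_n$ on $H$ such that:
\begin{enumerate}
\item[(a)] $P_n\le2N(0,S)$ for a diagonal operator $S\le\Gamma$;
\item[(b)] $P_n$ has a density $\varpi_n$ with respect to $\mu$, and $\sup\varpi_n=o(nD_n^2)$;
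\item[(c)] $\displaystyle\sup_{m\in\M_p}\Big|\int m(x_0+z)\,P_n(dz)-m(x_0)\Big|\le(1+o(1))\frac{LD_n}2$.
\end{enumerate}
\end{lemma}

\textbf{Proof:} Take $u=u_n$ and put $V=\sum_j(1-r_j)^2$. Each $r_j$ tends to $0$, so $V\to\infty$. Let $\epsilon=V^{-1/4}$, and let $S$ be diagonal with entries
\[
s_j'=\lambda_jr_j',\qquad r_j'=r_j\big(1+\epsilon(1-r_j)\big)\in[r_j,1].
\]
Then $S\le\Gamma$ and $\|S\|_q\le(1+\epsilon)D_n$. Let $J'=\mathrm{KL}(N(0,S)\|\mu)$. Since $\log(1+x)\ge x-x^2/2$ for $x\geq0$,
\[
J-J'=\frac12\sum_j\Big[\log\big(1+\epsilon(1-r_j)\big)-\epsilon r_j(1-r_j)\Big]\ge\frac{\epsilon V}4 .
\]
The logarithm of the density of $N(0,S)$ with respect to $\mu$ is the even function
\[
\Lambda(z)=-\frac12\sum_j\Big[\log r_j'+(1-r_j')\frac{z_j^2}{s_j'}\Big].
\]
If $Y$ has law $N(0,S)$, then $\Lambda(Y)$ has mean $J'$ and variance $\frac12\sum(1-r_j')^2\le V/2$. Let $E=\{\Lambda\le J-\epsilon V/8\}$. By Chebyshev's inequality,
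\[
\delta:=\PP(Y\notin E)\le\frac{V/2}{(\epsilon V/8)^2}=32V^{-1/2}\to0 .
\]
Let $P_n$ be the law of $Y$ given $Y\in E$. Then (a) holds. So does (b), because $\varpi_n\le2e^{J-\epsilon V/8}$, $e^J=nD_n^2$ and $\epsilon V\to\infty$.

As $P_n$ is symmetric, we may replace $m(x_0+z)$ in (c) by its even part $\phi(z)$, which satisfies $\phi(0)=m(x_0)$ and $\|\phi''\|_p\le L$. Lemma \ref{ibp}, with $\tau_j=s_j'$, gives
\[
|\E\phi(Y)-\phi(0)|\le L\|S\|_q/2.
\]
The functions $\partial_j\phi$ are odd, hence centered. Two applications of the Poincar\'e inequality and then H\"older's inequality give
\[
\mathrm{Var}\,\phi(Y)\le\sum_js_j'\,\E(\partial_j\phi(Y))^2\le\E\|S^{1/2}\phi''(Y)S^{1/2}\|_2^2\le L^2\|S\|_q^2 .
\]
Conditioning on $E$ therefore changes the mean of $\phi(Y)$ by at most $L\|S\|_q\sqrt\delta/(1-\delta)=o(D_n)$. This proves (c).\hfill$\square$

\begin{lemma}\label{est}
Assume $\mathbf{G}$. Let $N$ be large, $|z|_\Gamma^2\le t$ and $\|z-x_0\|\le\|x_0\|$. There is an unbiased estimate $T_N(z)$ of
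\[
G_N(z)=\int m(z+x)\,P_N(dx),
\]
based on the sample of size $n$, with variance at most $Cn^{-1}e^{3t/2}\sup\varpi_N$ for all $m\in\M_p$.
\end{lemma}

\textbf{Proof:} Let $L_z(x)=\exp(\sum_jz_jx_j/\lambda_j-|z|_\Gamma^2/2)$ be the density of $N(z,\Gamma)$ with respect to $\mu$. Put
\[
T_N(z)=\frac1n\sum_{i=1}^ny_i\,\varpi_N(X_i-z)L_z(X_i).
\]
The weight $\varpi_N(\cdot-z)L_z$ is the density of the translate of $P_N$ by $z$, so $T_N(z)$ is unbiased. Let $Y$ have the law $N(0,S)$ of Lemma \ref{smooth}(a). Then
\[
n\,\mathrm{Var}\,T_N(z)\le2\sup\varpi_N\;\E\big[L_z(z+Y)\big(m^2(z+Y)+\sigma_\varepsilon^2\big)\big].
\]
Since $S\le\Gamma$, we have $\E L_z^2(z+Y)\le e^{3t}$. Since $|m(x_0+x)|\le M+M\|x\|+L\|x\|^2/2$, we also have $\E m^4(z+Y)\le C$. The Cauchy--Schwarz inequality concludes.\hfill$\square$

\subsection{Derivation of the main results}

\subsubsection{The local linear estimate}

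\textbf{Proof of Theorem \ref{upper}:} Write $F=F(h)$, $\rho=\rho(h)$ and $b=h^2(\rho/h)^{1/p}$. For small $h$ we have $\rho\le h\le1$, and hence $b\ge h\rho$. Let $N$ be the number of $i$ such that $\|Z_i\|\le h$. It is binomial with mean $nF$, so that
\[
\PP(N=0)\le1/(nF),\qquad\E[N^{-1};N\ge1]\le2/(nF).
\]
The event $N=0$ contributes at most $M^2/(nF)$ to the risk. All expectations below are restricted to $N\ge1$.

Set $\pi_i=K_i/\sum_lK_l$ and
\[
\bar Z=\sum\pi_iZ_i,\qquad\mathcal C=\sum\pi_i(Z_i-\bar Z)\otimes(Z_i-\bar Z),\qquad\gamma=\frac{n\gamma_n}{\sum K_i}\ge\frac{nh^4F}{K_+N}.
\]
Solving (\ref{prog}) gives
\[
\widehat m_n(x_0)=\sum\pi_i(1-\ell_i)y_i,\qquad\ell_i=\langle Z_i-\bar Z,(\mathcal C+\gamma)^{-1}\bar Z\rangle .
\]
We have $\sum\pi_i\ell_i=0$. Since $x/(x+\gamma)^2\le1/(4\gamma)$ for $x\ge0$,
\begin{equation}
\sum\pi_i\ell_i^2\le\frac{\|\bar Z\|^2}{4\gamma}\le\frac{CN\|\bar Z\|^2}{nh^4F}. \label{ell}
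\end{equation}

Let $\phi(z)=m(x_0+z)-m(x_0)-\langle m'(x_0),z\rangle$, so that $|\phi(z)|\le Lh^2/2$ for $\|z\|\le h$. Lemma \ref{bias}, applied to $\phi$ and to linear functions, gives
\[
\Big|\int\phi\,dQ\Big|\le Cb,\qquad\Big\|\int z\,dQ\Big\|\le Ch\rho .
\]
Given the set of indices that fall in the ball, the corresponding vectors $K_i(Z_i-\int z\,dQ)$ are independent, centered and bounded by $2K_+h$. Also $\sum K_i\ge K_-N$. The same argument applies to $\phi(Z_i)$. Therefore
\begin{equation}
\E\big[\|\bar Z\|^2\big|N\big]\le C\Big(h^2\rho^2+\frac{h^2}N\Big),\qquad\E\Big[\Big(\sum\pi_i\phi(Z_i)\Big)^2\Big|N\Big]\le C\Big(b^2+\frac{h^4}N\Big). \label{means}
\end{equation}

The error $\widehat m_n(x_0)-m(x_0)$ is the sum of three terms, obtained by replacing $y_i$ with $\langle m'(x_0),Z_i\rangle$, with $\phi(Z_i)$ and with $\varepsilon_i$. Call them $T_1$, $T_2$ and $T_3$.

\textit{Bias terms.} We have $\sum\pi_i(1-\ell_i)Z_i=\gamma(\mathcal C+\gamma)^{-1}\bar Z$, so that $|T_1|\le M\|\bar Z\|$. By (\ref{ell}),
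\[
T_2^2\le2\Big(\sum\pi_i\phi(Z_i)\Big)^2+\frac{CN\|\bar Z\|^2}{nF}.
\]
Then (\ref{means}) gives $\E T_1^2+\E T_2^2\le C(b^2+1/(nF))$.

\textit{Variance term.} Since $\pi_i\le C/N$,
\begin{align*}
\E T_3^2&\le C\,\E\Big[\frac1N\Big(1+\sum\pi_i\ell_i^2\Big)\Big]\le\frac C{nF}+\frac{C\,\E\|\bar Z\|^2}{nh^4F}\\
&\le\frac C{nF}\Big(1+\frac{\rho^2}{h^2}+\frac1{nh^2F}\Big)\le\frac C{nF}.
\end{align*}
This proves the theorem.\hfill$\square$\medskip

Fix once and for all a $C^2$ function $\chi:\mathbb{R}\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$.\medskip

\textbf{Proof of Theorem \ref{lower}:} Let $h=h^*$, which tends to $0$, and $d=d(h)$. Let $\Pi$ be the projection on $e_1,\dots,e_d$. By independence and the definition of $d$,
\[
\PP(\|\Pi Z\|^2\le h^2/2)\le2F(h).
\]
Put
\[
m_1(x_0+z)=c\,h^2d^{-1/p}\chi(\|\Pi z\|^2/h^2).
\]
Its Hessian is $c\,d^{-1/p}(2\chi'\,\Pi+4h^{-2}\chi''\,\Pi z\otimes\Pi z)$. Since $\|\Pi\|_p=d^{1/p}$, the function $m_1$ belongs to $\M_p$ when $c$ is small. Moreover $n\E m_1^2(X)\le2c^2nh^4F(h)=2c^2$. Lemma \ref{two} gives the result when $c$ is small enough.\hfill$\square$\medskip

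\textbf{Proof of Corollary \ref{rate}:} The lower bound is Theorem \ref{lower}. For $h=2h^*$, the condition $nh^2F(h)\ge1$ holds for large $n$. Lemma \ref{layer} and Markov's inequality give $F(h^*)/F(2h^*)\le C\rho^2(2h^*)/(h^*)^2$. Hence
\[
\frac1{nF(2h^*)}=(h^*)^4\frac{F(h^*)}{F(2h^*)}\le C(h^*)^4\Big(\frac{\rho(h^*)}{h^*}\Big)^2,
\]
and Theorem \ref{upper} gives the upper bound.\hfill$\square$

\subsubsection{The exact risk}

\textbf{Proof of Theorem \ref{exact}:} For the upper bound use $T_n(x_0)$. By Lemma \ref{smooth}(c) its bias is at most $(1+o(1))LD_n/2$. By Lemmas \ref{est} and \ref{smooth}(b) its variance is $o(D_n^2)$, uniformly over $\M_p$.

For the lower bound let $x_0\in H$ be arbitrary, and let $1\le p\le\infty$ for the moment. Take $u=u_n$; then $\kappa\to\infty$. Fix $0<\epsilon<1/2$. Let $\psi$ be the $C^2$ function which vanishes on $[(1-\epsilon)\kappa,\infty)$ and whose second derivative is the symmetric triangular probability density on $[(1-2\epsilon)\kappa,(1-\epsilon)\kappa]$. On $[0,\infty)$,
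\[
0\le\psi\le\kappa,\qquad|\psi'|\le1,\qquad0\le\psi''\le\frac2{\epsilon\kappa},\qquad\text{and}\quad\psi(0)\ge(1-2\epsilon)\kappa .
\]
Define
\[
m_1(x_0+z)=\frac{L'D_n}{2\kappa}\,\psi(\langle Az,z\rangle),\qquad L'=\frac{L}{1+4\kappa^{-1/p}/\epsilon}.
\]
Its Hessian is
\[
\frac{L'D_n}{2\kappa}\big(2\psi'A+4\psi''\,Az\otimes Az\big).
\]
Where $\psi''\ne0$ we have $\|Az\|^2\le\|A\|_\infty\langle Az,z\rangle\le\kappa/u$. By (\ref{norms}),
\[
\|m_1''\|_p\le\frac{L'D_n}{2\kappa}\Big(\frac{2\kappa}{D_n}+\frac8{\epsilon u}\Big)=L'\Big(1+\frac{4\kappa^{-1/p}}\epsilon\Big)=L .
\]
Also $m_1'(x_0)=0$ and $0\le m_1\le LD_n/2\to0$. Thus $m_1\in\M_p$ for large $n$.

By Markov's inequality and (\ref{laplace}),
\[
\PP(m_1(X)\ne0)\le\PP\big(\langle AZ,Z\rangle\le(1-\epsilon)\kappa\big)\le e^{-J-\epsilon\kappa/2}.
\]
Since $e^J=nD_n^2$, it follows that $n\E m_1^2(X)\le L^2e^{-\epsilon\kappa/2}/4\to0$. Lemma \ref{two} gives
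\begin{equation}
\R_n(p)\ge(1-o(1))\left(\frac{1-2\epsilon}{1+4\kappa^{-1/p}/\epsilon}\right)^2\frac{L^2D_n^2}4 . \label{low}
\end{equation}
If $p<\infty$, then $\kappa^{-1/p}\to0$, and it remains to let $\epsilon\to0$.\hfill$\square$

\subsubsection{Other points}

\textbf{Proof of Theorem \ref{points}:} \textit{Upper bound.} We estimate $G_N$ at two smooth points and extrapolate linearly towards $x_0$. Fix $0<\delta<1$ and put
\[
N=\lceil n^{1-\delta}\rceil,\qquad t_1=\frac{\delta\log n}{10},\qquad t_2=n^{\delta/5},\qquad\eta=n^{-\delta/10}.
\]
Let $z^{(1)}$ and $z^{(2)}$ attain $\omega(t_1)$ and $\omega(t_2)$, and let $z^{(3)}=z^{(1)}+\eta(z^{(2)}-z^{(1)})$. These points lie within $\|x_0\|$ of $x_0$, and $|z^{(3)}|_\Gamma^2\le(\sqrt{t_1}+1)^2\le2t_1+2$. Consider
\[
\widetilde m=T_N(z^{(1)})+\eta^{-1}\big(T_N(z^{(3)})-T_N(z^{(1)})\big).
\]
By Lemmas \ref{est} and \ref{smooth}(b), its variance is at most $C\eta^{-2}n^{-\delta}e^{3t_1}=Cn^{-\delta/2}$.

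The gradient of $G_N$ is $L$-Lipschitz, and it is bounded by $C$ on the ball of center $x_0$ and radius $\|x_0\|$. Hence
\[
|\E\widetilde m-G_N(z^{(2)})|\le L\|z^{(2)}-z^{(1)}\|^2\le4L\omega^2(t_1),\qquad|G_N(z^{(2)})-G_N(x_0)|\le C\omega(t_2).
\]
Together with Lemma \ref{smooth}(c), this gives
\begin{equation}
\R_n(p)^{1/2}\le(1+o(1))\frac{LD_N}2+4L\omega^2(t_1)+C\omega(t_2)+Cn^{-\delta/4}. \label{up}
\end{equation}

When $\omega(t)=O(t^{-\theta})$, the last two terms are bounded by negative powers of $n$. Taking $\delta=1/2$ and using Proposition \ref{rd} proves the upper bound in (i). Under the hypotheses of (ii), $\omega^2(t_1)=o(D_n)$ and $D_N/D_n\to(1-\delta)^{-(\nu-1/q)}$. Letting $\delta\to0$ in (\ref{up}) and using the lower bound of Theorem \ref{exact} proves (ii).

\textit{Lower bound in (i).} Inequality (\ref{low}) with $\epsilon=1/4$ gives $\R_n(p)\ge cD_n^2$ for every $p$. It remains to prove that $\R_n(p)\ge c\,\omega^4$, where $\omega=\omega(t)>0$ and $t=4\log n$.

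Let $z$ attain $\omega$, and let $e=(x_0-z)/\omega$. As $z$ is the projection of $x_0$ on the convex set $\{|\cdot|_\Gamma^2\le t\}$, it maximizes $\langle e,\cdot\rangle$ on this set. Thus
\[
\langle e,x_0\rangle-\omega=\langle e,z\rangle=\sqrt t\,\|\Gamma^{1/2}e\| .
\]
Put $m_1(x)=c\,\omega^2\chi(\langle e,x_0-x\rangle/\omega)$. Its Hessian is $c\chi''\,e\otimes e$, so $m_1\in\M_1\subset\M_p$ for small $c$. If $m_1(X)\ne0$, then $\langle e,X\rangle>\sqrt t\,\|\Gamma^{1/2}e\|$. This event has probability at most $e^{-t/2}=n^{-2}$. Lemma \ref{two} concludes.

\textit{Proof of (iii).} Let $x_0=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, with independent standard normal $\xi_j$. Almost surely $\sum_{j\le d}\xi_j^2\sim d$. For large $t$, truncation at $d=\lfloor t/2\rfloor$ is admissible in the definition of $\omega(t)$, and summation over dyadic blocks gives
\[
\omega^2(t)\le\sum_{j>d}\lambda_j\xi_j^2\le Ct^{1-\nu}.
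\]
Conversely, for $d=\lceil8t\rceil$ and large $t$ we have $\sum_{d<j\le2d}\xi_j^2\ge4t$. If $|z|_\Gamma^2\le t$, the triangle inequality on this block gives
\[
\|x_0-z\|\ge\sqrt{\lambda_{2d}}\,(2\sqrt t-\sqrt t)\ge ct^{(1-\nu)/2}.
\]
So (i) applies with $2\theta=\nu-1\le\nu-1/q$.\hfill$\square$

\end{document}
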